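# Asynchronous Distributed Averaging: A Telescoping Proof of the Expected Average Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Lee's bound on the expected error of asynchronous distributed averaging. The setting is that of the original result: the weights are doubly stochastic, the delays are bounded and i.i.d., the buffers start from the initial values, and the nodes reach a common limit. The expected update law is summed over the nodes and then over time. The sum telescopes to the exact expected error, and the Cauchy–Schwarz inequality gives the bound. No augmented state, eigenvector or conserved functional has to be constructed. A six-node example is evaluated in closed form.

**Key words:** Distributed averaging; Random delays; Expected average error; Telescoping sum.

## 1 Introduction

Let $n$ nodes of a graph hold real numbers $x_1(0),\ldots,x_n(0)$, whose mean $\bar x:=\frac1n\sum_i x_i(0)$ they wish to compute. Each node repeatedly replaces its value by a weighted mean of its own value and those of its neighbors. Doubly stochastic weights preserve the sum of the values when all information is current. When neighbors' values arrive with random delays, the sum drifts, and the common limit $x^\star$ is a random variable.

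Lee [1, Theorem 1] bounded $|\mathbb E[\bar x-x^\star]|$ in terms of the mean delay, the self-weights and the largest absolute initial value. That proof stacks $q$ consecutive states into a switched system of dimension $nq$ and imports a formula for the mean of its $q^{n(n-1)}$ modal matrices. It then solves a block system for a left eigenvector, whose blocks are added and normalized.

Related limit formulas are known for deterministic delays. For fixed link delays, Tsianos and Rabbat [2] and Naderi, Blondin and Roy [3] also use a left eigenvector of an augmented system. Atay [4], [5] computes the limit under distributed delays. His continuous-time argument [5, Proposition 3 and Theorem 1] is the closest to the present one. It introduces a functional of the recent history, verifies that it is conserved, and evaluates it at time zero and at consensus.

In this work, Lee's theorem is proved, with the same constant, by adding up the drift of the plain sum of the values. The proof rests on one observation: delaying a convergent sequence by $\ell$ steps adds $\ell$ copies of its initial value to a long partial sum and, asymptotically, removes $\ell$ copies of its limit. The contribution is this proof. The exact error formula that it produces is already contained in the calculation in [1].

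## 2 Preliminaries

**Notation:** The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The vector of diagonal entries of a square matrix $M$ is $\operatorname{diag}(M)$.

Let $A=[a_{ij}]\in\mathbb R^{n\times n}$ be doubly stochastic and let $x(0)\in\mathbb R^n$ be given. The asynchronous iteration is

$$
x_i(k+1)=a_{ii}x_i(k)+\sum_{j\ne i}a_{ij}\,x_j\big(k-\tau_{ij}(k)\big),\qquad k\ge0, \tag{1}
$$

with delays $\tau_{ij}(k)\in\{0,\ldots,q-1\}$ and with $x(k):=x(0)$ for $k<0$.

**Assumption 1.** Each delay $\tau_{ij}(k)$ is independent of $(x(0),\ldots,x(k))$ and equals $\ell$ with probability $\pi_{\ell+1}$, for $\ell=0,\ldots,q-1$.

**Assumption 2.** The asynchronous average exists: almost surely, all $x_i(k)$ tend to a common limit $x^\star$.

This setting covers that of [1], for the following reasons.

- Equation (1) is the first block row of the switched system that Assumptions 1–2 of [1] set up. The convention for $k<0$ is the one used there when the sum of the eigenvector blocks is applied to $x(0)$.
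- The i.i.d. delays of [1, Assumption 3] satisfy Assumption 1, since $x(0),\ldots,x(k)$ are functions of earlier delays.
- Assumption 4 of [1] only specifies that some node has the data to evaluate the bound. It plays no part in the inequality.
- The theorem in [1] presupposes that $x^\star$ exists, and its proof takes convergence of the mean dynamics as given. Assumption 2 makes this explicit, and only convergence of the means is used below. For completeness, Section 3.2 verifies it under a standard condition on $A$.

## 3 Average Error Analysis

The bound involves the mean delay $c$, the mean self-weight $\bar a$ and a normalizing constant $d$:

$$
c:=\sum_{\ell=0}^{q-1}\ell\,\pi_{\ell+1},\qquad
\bar a:=\frac1n\sum_{j}a_{jj},\qquad
d:=n+cn(1-\bar a).
$$

Note that $d\ge n$. The vector $\delta:=\operatorname{diag}(A-\bar aI)$ has entries $\delta_j=a_{jj}-\bar a$, which sum to zero.

### 3.1 Telescoping Sum

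**Theorem 1 (Lee [1]).** *Under Assumptions 1–2, the iteration (1) satisfies*

$$
\mathbb E[\bar x-x^\star]=\frac cd\,\delta^Tx(0), \tag{2}
$$

*and therefore*

$$
\big|\mathbb E[\bar x-x^\star]\big|\le\frac{c\sqrt n}{d}\,\big\|\operatorname{diag}(A-\bar aI)\big\|\cdot\|x(0)\|_\infty. \tag{3}
$$

**Proof.** Put $m_j(k):=\mathbb E[x_j(k)]$ and $\mu:=\mathbb E[x^\star]$. Every update is a convex combination, so $|x_j(k)|\le\|x(0)\|_\infty$, and $m_j(k)\to\mu$ by bounded convergence.

Take expectations in (1) using Assumption 1, and sum over $i$. The off-diagonal entries in column $j$ of $A$ add up to $1-a_{jj}$, so

$$
\sum_j\big[m_j(k+1)-m_j(k)\big]
=\sum_j(1-a_{jj})\sum_{\ell=0}^{q-1}\pi_{\ell+1}\big[m_j(k-\ell)-m_j(k)\big]. \tag{4}
$$

Now sum over $k=0,\ldots,K-1$ and let $K\to\infty$. The left side telescopes and tends to $n(\mu-\bar x)$. Each bracket on the right also telescopes:

$$
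\sum_{k=0}^{K-1}\big[m_j(k-\ell)-m_j(k)\big]
=\sum_{s=1}^{\ell}\big[m_j(-s)-m_j(K-s)\big]
\longrightarrow\ell\,\big(x_j(0)-\mu\big). \tag{5}
$$

Since $1-a_{jj}=(1-\bar a)-\delta_j$ and $\sum_j\delta_j=0$, it follows that

$$
n(\mu-\bar x)=c\sum_j(1-a_{jj})\big(x_j(0)-\mu\big)
=cn(1-\bar a)(\bar x-\mu)-c\,\delta^Tx(0).
$$

This rearranges to (2). The Cauchy–Schwarz inequality and $\|x(0)\|\le\sqrt n\,\|x(0)\|_\infty$ give (3). ∎

The proof of Lee's theorem is now complete, and it does not depend on anything below.

**Remark 1 (Comparison with earlier arguments).** The eigenvectors in [1]–[3] and the functional in [5] all express a conservation law. The partial sums of (4) can be rearranged into such a law, so the underlying mechanism is the same. The simplification is that the conserved quantity no longer has to be found, verified and evaluated. The only operations are two summations of the update law, and the mean delay enters by counting the boundary terms in (5).

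**Corollary 1.** *Under Assumptions 1–2,*

$$
\big|\mathbb E[\bar x-x^\star]\big|\le\frac{c}{2d}\,\|\delta\|_1\Big(\max_jx_j(0)-\min_jx_j(0)\Big). \tag{6}
$$

*This bound is never larger than (3). In particular, as shown in [1], the expected error vanishes when all self-weights are equal.*

**Proof.** Since $\sum_j\delta_j=0$, the midpoint of the range of the initial values can be subtracted from every $x_j(0)$ without changing $\delta^Tx(0)$. Each entry is then at most half the range in absolute value, so (2) gives (6). Half the range is at most $\|x(0)\|_\infty$, and $\|\delta\|_1\le\sqrt n\,\|\delta\|$. Equal self-weights give $\delta=0$. ∎

**Remark 2 (Link-dependent and unbounded delays).** Keep Assumption 2 and the independence in Assumption 1, but give each link its own time-invariant delay distribution on $\{0,1,2,\ldots\}$, with finite mean $c_{ij}$. In (4), the coefficient $(1-a_{jj})\pi_{\ell+1}$ becomes $\sum_{i\ne j}a_{ij}\Pr(\tau_{ij}=\ell)$, and $\ell$ ranges over all nonnegative integers. The partial sums in (5) are at most $2\ell\|x(0)\|_\infty$ in absolute value, so dominated convergence applies to the sum over $\ell$. The same two summations then give

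$$
\mathbb E[x^\star]=\frac{\sum_jw_jx_j(0)}{\sum_jw_j},\qquad w_j:=1+\sum_{i\ne j}a_{ij}c_{ij}.
$$

For constant delays, weights of this form appear in [2] and [3, Theorem 2].

### 3.2 Existence of the Asynchronous Average

Assumption 2 holds automatically under a mild condition on $A$. The argument is the classical contraction proof for agreement algorithms with bounded delays; see [6, Section 7.3] and [7].

**Proposition 1.** *If $A$ is irreducible and $a_{rr}>0$ for some $r$, then all $x_i(k)$ in (1) tend to a common limit, for every sequence of delays in $\{0,\ldots,q-1\}$.*

**Proof.** Let $L(k)$ and $U(k)$ be the smallest and largest of the values $x_i(t)$ over all $i$ and $k-q<t\le k$. By (1), $L$ is nondecreasing and $U$ is nonincreasing. Let $\alpha$ be the smallest positive entry of $A$, set $\tau_{ii}:=0$, and fix $k\ge0$. The numbers $z_i(t):=x_i(t)-L(k)$ are nonnegative for $t>k-q$. Hence

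$$
z_i(t+1)\ge\alpha\,z_j\big(t-\tau_{ij}(t)\big)\qquad\text{whenever } t\ge k \text{ and } a_{ij}>0.
$$

Start from any node $i$ at any time in $(k+(n-1)q,\;k+nq]$. Apply this inequality along a path of at most $n-1$ edges from $i$ to $r$, each of which lowers the time by between $1$ and $q$. Then apply it along the undelayed loop at $r$ until the time equals $k$. At most $nq$ steps are used, so

$$
L(k+nq)-L(k)\ge\alpha^{nq}\big(x_r(k)-L(k)\big).
$$

The same argument for $-x$ gives $U(k)-U(k+nq)\ge\alpha^{nq}\big(U(k)-x_r(k)\big)$. Adding the two inequalities yields

$$
U(k+nq)-L(k+nq)\le(1-\alpha^{nq})\big(U(k)-L(k)\big).
$$

The monotone sequences $L$ and $U$ therefore have the same limit. ∎

## 4 Numerical Example

The two six-node rings simulated in [1] provide a check on (2). Both start from $x(0)=[1,1,1,0,0,0]^T$, and both satisfy the hypotheses of Proposition 1.

The first ring has $\operatorname{diag}(A)=\left[\tfrac13,\tfrac13,\tfrac13,\tfrac5{12},\tfrac12,\tfrac5{12}\right]^T$, so

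$$
\bar a=\tfrac7{18},\qquad \delta=\tfrac1{36}[-2,-2,-2,1,4,1]^T,\qquad d=6+\tfrac{11}{3}c.
$$

Formula (2) gives

$$
\mathbb E[\bar x-x^\star]=-\frac{c}{36+22c}.
$$

The bound (6) holds with equality, while the bound (3) equals $\sqrt5\,c/(36+22c)$. For every delay distribution with $c>0$, the bound (3) is thus $\sqrt5\approx2.236$ times the absolute expected error. The values reported in [1], $0.0723$ for the bound and $0.0323$ for the error, have this ratio up to rounding.

In the second ring every self-weight is $\tfrac13$. Hence $\delta=0$ and the expected error is zero, as observed in [1].

## 5 Conclusion

Lee's bound on the expected average error was derived in its original setting by summing the expected update law over nodes and over time. Apart from the Cauchy–Schwarz inequality, the proof needs only the column sums of $A$, the independence of each delay from the past states, and convergence of the means. It does not need independence between links. Whenever the common limit exists, the same calculation gives its expectation for link-dependent, time-invariant delay distributions with finite means.
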